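# The Capacity of the Binary Energy Harvesting Channel Is Non-Analytic on a Set of Positive Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**—The capacity of the noiseless binary energy harvesting channel (BEHC) with a unit battery can be computed to any precision, but no formula for it is known. We ask what kind of function of the harvesting probability $\eta$ it is, and show that it is highly irregular near $\eta=1$. We construct a set $\mathcal G$ that occupies at least $99.9\%$ of $[0.99,1)$. At each point of $\mathcal G$, the capacity has a convergent Taylor expansion whose sum equals the capacity at no other nearby point of this interval. Hence the capacity is analytic at no point of $\mathcal G$. It also fails to be four times continuously differentiable on every neighborhood of such a point. Consequently, any finite-letter formula agrees with the capacity at no more than countably many points of $\mathcal G$. At all but countably many points of $\mathcal G$, no lower bound based on a finite $Q$-graph and a finite auxiliary alphabet is tight.

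**Index Terms**—analyticity, channel capacity, energy harvesting, finite-state channel, $Q$-graphs.

## I. Introduction

An energy-harvesting (EH) transmitter is powered by a battery that is recharged at random. Its admissible inputs therefore depend on a state that it influences and that the receiver does not see. With an unlimited battery, the Gaussian channel has the same capacity as under an average power constraint [1]. With a finite battery, the general capacity expressions are multi-letter [2], [3].

The simplest finite-battery model is the *binary EH channel* (BEHC) of Tutuncuoglu, Ozel, Yener and Ulukus [4]. It is noiseless, its battery holds one unit, and a unit arrives in each slot with probability $\eta$. In [4], its capacity is expressed through an auxiliary random variable (RV) of unbounded cardinality and is bounded to within $0.03$ bit. Shemuel, Sabag and Permuter [5] close this gap numerically. They give two sequences of convex programs, built on $Q$-graphs [6], [7], that converge to the capacity from both sides.

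For the trapdoor, Ising and input-constrained erasure channels, one finite $Q$-graph is tight [7]. In contrast, the graphs of [5] grow with the required precision. This raises a question: *is the function tabulated in [5] analytic in $\eta$, at least piecewise?* It would be if some finite graph, or any other finite formula, were exact.

Earlier obstructions do not answer this question. In [8]–[10], uncomputability or discontinuity is used to rule out algorithms or finite-letter formulas for whole classes of finite-state channels, whereas the BEHC capacity is computable and continuous. Closer to our subject are two recent results on isolated singularities. The capacity of a one-bit MIMO channel can be non-analytic in the power, but only at finitely many points [11]. The capacity of the peak-constrained Poisson channel has a jump in its second derivative at a transition of the optimal support [12]. Isolated singularities, however, are compatible with a piecewise formula.

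In this work, we answer the question in the negative: the BEHC capacity is non-analytic on at least $99.9\%$ of $[0.99,1)$. We are not aware of an earlier channel whose capacity has been shown to be non-analytic on a set of positive measure. We make no claim for $\eta<0.99$, or about the remaining points of the interval.

The singularities come from a conflict between real thresholds and integer time slots. As observed in [5], the encoder only has to choose when to *attempt* a $1$. In our optimal strategies, a failed attempt at time $s$ or later leads to a transmission after a real threshold $k_s$, which grows linearly in $s$. The integer parts of all these thresholds select one member of an uncountable family of analytic upper bounds. For most $\eta$ in our range, each threshold keeps its integer part on an interval that is much longer than the threshold's effect on the rate. The selected bound then matches the capacity to all orders. Nevertheless, every change of $\eta$ pushes some threshold across an integer, so the bound is tight nowhere else.

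Three ingredients are borrowed. The attempt representation comes from [5]. Our upper bounds refine the state-leakage bound of [4] through the classical divergence identity for capacity [13]. The stagewise removal of parameters follows a standard device of small-divisor theory (see, e.g., [14]).

Section II defines the setting, and Section III states the main results. Section IV constructs the bounds, Section V proves the main results, and Section VI concludes.

## II. Preliminaries and the Channel Model

### A. Notation and Definitions

Logarithms are natural, $\|\cdot\|$ is the $\ell^1$ norm, $|\cdot|$ applied to a set is Lebesgue measure, and $\mathbb E[X;B]\triangleq\mathbb E[X\mathbb 1_B]$. We write $\varepsilon=1-\eta=e^{-\lambda}$. For integers $d\ge1$, let

$$\rho_d\triangleq\frac{\varepsilon^d}{1-\varepsilon^d},\qquad \Delta_d\triangleq\lambda d\rho_d+\ln(1+\rho_d).\tag{1}$$

The quantity $\Delta_d$ is the leakage term of [4, Th. 2]. From Section IV onward, we use $\lambda\ge4.6$ as the parameter, which covers $\eta\ge0.99$. In this range,

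$$\varepsilon^d\le\rho_d\le\Delta_d\le1.02(\lambda d+1)\varepsilon^d,\qquad \Delta_{d+1}\le2\varepsilon\Delta_d,\qquad \partial_\lambda\Delta_d=-\frac{\lambda d^2\varepsilon^d}{(1-\varepsilon^d)^2}.\tag{2}$$

Evaluation at $\lambda=4.6$ gives $\Delta_1<0.0569$, $\Delta_2<0.00104$ and $\Delta_5<2.5\cdot10^{-9}$.

### B. The Energy-Harvesting Communication Model

The battery state evolves as $S_i=\min\{S_{i-1}-X_i+E_i,1\}$, where the $E_i$ are i.i.d. $\mathrm{Bern}(\eta)$ and the binary input satisfies $X_i\le S_{i-1}$. The encoder knows the state causally, and the decoder observes only $Y_i=X_i$. We denote the capacity by $C$.

After a $1$ is sent, the first slot in which another can be sent is a geometric RV $Z\ge1$ with $P(Z>z)=\varepsilon^z$. By [4, Lem. 1 and Th. 1],

$$C=\sup\frac{I(U;T)}{\mathbb E T},\tag{3}$$

where $U$ is independent of $Z$, and $T\ge Z$ is an integer-valued function of $(U,Z)$ with finite mean.

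The alphabet of $U$ may be arbitrary. Indeed, replacing $T$ by $\max\{Z,n+1\}$ whenever $T>n$ leaves finitely many strategies and does not increase $T$, and mutual information is lower semicontinuous as $n\to\infty$.

### C. Finite-Letter Formulas

**Definition 1.** A *finite-letter formula* is a real function of $\eta$, possibly partial, whose graph is defined by a finite expression built from real constants, $+$, $\times$, $\exp$, $\le$, logical connectives, and quantifiers over real variables.

This class contains every optimization of entropies over distributions on fixed finite alphabets under polynomial constraints. We use the following consequence of o-minimality [15], [16]: *the domain of a finite-letter formula is a finite union of points and open intervals, and the formula is analytic on each of these intervals.*

For any finite $Q$-graph, finite auxiliary alphabet and strategy function, [7, Th. 5] gives the lower bound $C\ge\sup I(U^+,U;Y|Q)$. The supremum is over BCJR-invariant policies with a unique stationary distribution. Each such bound is a finite-letter formula with rational constants, as is each member of the two sequences in [5].

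## III. Main Results

Our first theorem describes the capacity around most points near $\eta=1$.

**Theorem 1 (Non-Analyticity).** *There is a measurable set $\mathcal G\subset[0.99,1)$ with*

$$|\mathcal G|\ge0.999\cdot0.01,\qquad \big|[1-\delta,1)\setminus\mathcal G\big|=O\big(\delta^{\frac12\ln(1/\delta)}\big)\quad(\delta\to0),$$

*that has the following property. For every $\eta^*\in\mathcal G$, there is a function $\varphi$, analytic on $[0.99,1)$, such that:*

1. *$\varphi(\eta^*)=C(\eta^*)$, and $\varphi(\eta)-C(\eta)=O(|\eta-\eta^*|^m)$ as $\eta\to\eta^*$, for every $m$;*
2. *$C(\eta)<\varphi(\eta)$ for every other $\eta\in[0.99,1)$.*

*In particular, $C$ is not analytic at any point of $\mathcal G$.*

Theorem 1 is proved in Section V-A. The function $\varphi$ is defined in (9) by an infinite sequence of integers, which determines the capacity at $\eta^*$ exactly. By Part 2, different points of $\mathcal G$ require different sequences.

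Theorem 1 alone would allow $C$ to be infinitely differentiable. The next theorem, proved in Section V-B, shows that singularities of finite order accumulate at every point of $\mathcal G$.

**Theorem 2 (Non-Smoothness).** *The capacity is not four times continuously differentiable on any neighborhood of a point of $\mathcal G$.*

Theorem 1 also excludes formulas that hold only on small sets of parameters. The following corollary is proved in Section V-C.

**Corollary 1.** *Every finite-letter formula equals $C$ at no more than countably many points of $\mathcal G$. Hence, for all but countably many $\eta\in\mathcal G$, no finite-letter formula with rational constants gives $C(\eta)$. At these $\eta$, every $Q$-graph lower bound of [7, Th. 5] and every bound in the two sequences of [5] is strict.*

## IV. Analytic Bounds on the Capacity

In this section, we construct a family of upper bounds and, for each of them, a strategy with the same output law.

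### A. Balanced Laws

Between two consecutive $1$s, let $T$ be the time of the successful attempt. Let $L$ be the time of the last failed attempt, with $L=0$ if there is none. We call a law $p$ of integers $0\le L<T$ with $\mathbb ET<\infty$ *balanced* if

$$P(L\ge s)=\mathbb E[\rho_{T-L};\,L<s\le T],\qquad s\ge1.\tag{4}$$

Its rate is

$$R(p)\triangleq\frac{H(T)-\mathbb E\Delta_{T-L}}{\mathbb ET}.\tag{5}$$

**Lemma 1.** *$C=\sup R(p)$, where the supremum is over balanced laws. Every balanced law satisfies $P(L\ge s)\le\varepsilon^s$.*

The proof is given in Appendix A.

### B. Upper Bounds Indexed by Patterns

A *pattern* is a nondecreasing integer sequence $K=(K_s)_{s\ge1}$ with $K_s\ge6s$. We set $K_0=1$ and define its *staircase* by

$$\Gamma_K\triangleq\{(\sigma,t):K_\sigma\le t\le K_{\sigma+1}\}.$$

We attach a multiplier $y_s$ to each constraint in (4). For $0\le\sigma<t$ and $1\le s<t$, define

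$$c(\sigma,t)\triangleq\Delta_{t-\sigma}-\sum_{u=1}^{\sigma}y_u+\rho_{t-\sigma}\sum_{u=\sigma+1}^{t}y_u,\tag{6}$$

$$\theta(s,t)\triangleq b_{t-s}+(1-\varepsilon)\rho_{t-s}\sum_{u=s+1}^{t}y_u,\qquad b_d\triangleq(1-\varepsilon^{d+1})(\Delta_d-\Delta_{d+1}).\tag{7}$$

The multipliers $y=y^K(\lambda)$ of a pattern are the solution of the linear system

$$y_s=\theta(s,K_s),\qquad s\ge1.\tag{8}$$

Let $\pi_t\triangleq\min_{0\le\sigma<t}c(\sigma,t)$ and $w(\sigma,t)\triangleq c(\sigma,t)-\pi_t$. Finally, let $C_K(\lambda)$ be the unique number for which

$$q(t)\triangleq e^{-C_Kt-\pi_t}\quad\text{satisfies}\quad\sum_{t\ge1}q(t)=1.\tag{9}$$

**Lemma 2.** *Let $K$ be a pattern and $\lambda\ge4.6$.*

*(i) System (8) has a unique solution in $\ell^1$. It is nonnegative, and $\|y\|<10^{-8}$. If a pattern $K'$ agrees with $K$ in entries $1,\dots,n$, then*

$$\|y^K-y^{K'}\|\le1.02\sum_{s>n}\Delta_{\min\{K_s,K'_s\}-s}.\tag{10}$$

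*(ii) We have $0\le w\le1$, and $w$ vanishes exactly on $\Gamma_K$. If $\sigma<s$ and $t>K_s$, then $w(\sigma,t)\ge0.9\,\Delta_{K_s-s}$.*

*(iii) For every balanced law $p$ with $T$-marginal $p_T$,*

$$C_K-R(p)=\frac{D(p_T\|q)+\mathbb E_p\,w(L,T)}{\mathbb E_pT}.\tag{11}$$

*In particular, $C\le C_K$.*

*(iv) The function $C_K$ is analytic in $\lambda$. Each of its derivatives is bounded on compact intervals, uniformly in $K$. Moreover, $|\partial_\lambda c(\sigma,t)|\le0.22/\lambda$.*

The proof is given in Appendix B.

We next record estimates on $q$. Since $-10^{-8}<\pi_t\le c(0,t)<\Delta_t+10^{-8}$, Eq. (9) gives

$$0.63\le C_K\le0.6932,\qquad0.49\le q(t+1)/q(t)\le0.57.\tag{12}$$

Let $\tau>0$ have density $q(\lceil\tau\rceil)$, so that $T=\lceil\tau\rceil$ has law $q$, and let $G(x)\triangleq P(\tau>x)$. The function $G$ is linear between integers. Summing geometric series and using the convexity of $e^{-C_Kx}$, we obtain for $x\ge0$

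$$0.99e^{-C_Kx}\le G(x)\le2.2e^{-C_Kx},\qquad G(x+1)\ge0.49\,G(x),\tag{13}$$

$$1.98\le\mathbb ET\le2.4,\qquad\mathbb E[T\mid\tau>x]\le x+3.4.\tag{14}$$

Now let primes refer to a second pair $(K',\lambda')$, and suppose that $\sup_t|\pi_t-\pi'_t|\le\omega$. Applying Jensen's inequality to $\mathbb E_q[q'/q]=1$ and to $\mathbb E_{q'}[q/q']=1$, and using (14), yields

$$|C_K(\lambda)-C_{K'}(\lambda')|\le0.51\omega,\qquad\Big|\ln\frac{q'(t)}{q(t)}\Big|\le\omega(1+0.51t).\tag{15}$$

With $\xi=\ln(q'/q)$, it follows that $D(q\|q')=\mathbb E_q[e^\xi-1-\xi]\le10\omega^2$ whenever $\omega\le0.01$. If $\lambda'=\lambda$, then (6) allows us to take $\omega=\|y^K-y^{K'}\|$.

### C. A Strategy with Output Law $q$

We seek thresholds $k_1<k_2<\cdots$ such that $L=\ell(\tau)\triangleq\#\{s:k_s<\tau\}$ and $T=\lceil\tau\rceil$ form a balanced pair. For such a pair, (4) reads

$$G(k_s)=\int_{s-1}^{k_s}\rho_{\lceil\tau\rceil-\ell(\tau)}\,q(\lceil\tau\rceil)\,d\tau,\qquad s\ge1.\tag{16}$$

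The integrand involves only $k_1,\dots,k_{s-1}$, so (16) is a recursion.

**Lemma 3.** *Eq. (16) has a unique nondecreasing solution with $k_s\ge s$, denoted by $k_s(K,\lambda)$. Each $k_s(K,\lambda)$ is continuous in $\lambda$. With $\kappa\triangleq\lambda/C_K$,*

$$1.35\lambda s\le k_s\le2.2\lambda s,\qquad\kappa s-1\le k_s\le(\kappa+1)s+2.\tag{17}$$

*The resulting law $p_{K,\lambda}$ is balanced and has $T$-marginal $q$.*

*Proof.* Suppose that the thresholds before $k_s$ have been constructed and satisfy $k_u\ge1.35\lambda u$. Then they contribute $\ell(\tau)\le\tau/(1.35\lambda)$.

As a function of $k_s\ge s-1$, the left side of (16) decreases to zero and the right side increases from zero. Hence there is a unique root, which is continuous in $\lambda$ by induction. For $s\ge2$, the equation for $s-1$ shows that the left side is the larger one at $k_{s-1}$, so $k_s>k_{s-1}$.

By (12), the right side is at most

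$$1.011\sum_{t\ge s}e^{-(0.63+\lambda-1/1.35)t}\le1.03\,e^{-(\lambda-0.111)s}<0.99\,e^{-0.936\lambda s}\le G(1.35\lambda s).$$

Thus $k_s>1.35\lambda s$, which completes the induction.

Keeping only $\tau\in(s-1,s]$ in (16) gives $G(k_s)\ge q(s)\rho_s\ge0.94e^{-(C_K+\lambda)s}$. By (13), $k_s\le(\kappa+1)s+1.35\le2.2\lambda s$. Finally, Lemma 1 gives $G(k_s)\le\varepsilon^s$, so (13) implies $k_s\ge\kappa s-1$. ∎

The sequence $K^\lambda\triangleq(\lceil k_s(K,\lambda)\rceil)_{s\ge1}$ is again a pattern, and $p_{K,\lambda}$ is supported on its staircase. Therefore, (11) and (15) give

$$R(p_{K,\lambda})\le C(\lambda)\le C_{K^\lambda}(\lambda)\le R(p_{K,\lambda})+10\,\|y^K-y^{K^\lambda}\|^2.\tag{18}$$

## V. Proofs of Main Results

### A. Proof of Theorem 1 – Non-Analyticity

The proof has three steps. First, all thresholds increase with $\lambda$, even if the pattern is changed slightly at the same time. Second, for most $\lambda^*$, some pattern agrees with its own thresholds in a stable way. Third, the bound of that pattern has Properties 1 and 2.

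**Lemma 4 (Step 1).** *Let $K,K'$ be patterns, and let $\lambda'=\lambda+h$ with $\lambda\ge4.6$ and $h>0$. Assume that $\|y^K(\lambda')-y^{K'}(\lambda')\|\le0.03h/\lambda$. With primes referring to $(K',\lambda')$,*

$$G'(k'_s)\le(0.98e^{-0.3sh}+0.02)\,G'(k_s),\qquad s\ge1.\tag{19}$$

*In particular, $k'_s>k_s$ for all $s$, and $k'_s>k_s+1$ for all sufficiently large $s$.*

**Lemma 5 (Step 2).** *Let $a\in\{4.6,5.6,\dots\}$ and $I=[a,a+1]$, and put*

$$n_j\triangleq2^j-1,\qquad r_j\triangleq\exp\big(-\tfrac23a^2(3/2)^j\big).$$

*There is a measurable set $\mathcal G_a\subset I$ with $|I\setminus\mathcal G_a|\le38a\,e^{-2a^2/3}$, such that every $\lambda^*\in\mathcal G_a$ has a pattern $K$ with the following property. For every $j\ge0$,*

$$K_s-1<k_s(K,\lambda)<K_s\quad\text{whenever }|\lambda-\lambda^*|\le r_j\text{ and }1\le s\le n_{j+1}.\tag{20}$$

**Lemma 6 (Step 3).** *If $\lambda^*$ and $K$ satisfy (20), then $C_K(\lambda)-C(\lambda)=O(|\lambda-\lambda^*|^m)$ for every $m$, with equality $C_K=C$ at $\lambda^*$. Moreover, $C(\lambda)<C_K(\lambda)$ for every other $\lambda\ge4.6$.*

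These lemmas imply Theorem 1. Take $\varphi=C_K$, and let $\mathcal G$ be the part of $[0.99,1)$ that corresponds to $\bigcup_a\mathcal G_a$. Since $d\eta=e^{-\lambda}d\lambda$, the excluded set has measure at most

$$\sum_a38a\,e^{-a-2a^2/3}<2\cdot10^{-6}.$$

Summing only over $a>\ln(1/\delta)-1$ gives the estimate near $\eta=1$. If $C$ were analytic at $\eta^*$, Property 1 would force $C=\varphi$ near $\eta^*$, contradicting Property 2.

#### 1) Proof of Lemma 4 (Step 1)

By Lemma 2(iv) and the assumption, $\sup_t|\pi_t-\pi'_t|\le\omega\triangleq h/(4\lambda)$. Hence

$$\frac{G'(k_s)}{G(k_s)}=\mathbb E\Big[\frac{q'(T)}{q(T)}\,\Big|\,\tau>k_s\Big]\overset{(a)}\ge e^{-\omega(1+0.51(k_s+3.4))}\overset{(b)}\ge e^{-0.43sh}.\tag{21}$$

Step (a) uses Jensen's inequality, (14) and (15). Step (b) uses $k_s\le2.2\lambda s$ and $\lambda\ge4.6$.

We proceed by induction, assuming that $k'_u>k_u$ for all $u<s$. Let $s-1<\tau\le\min\{k_s,k'_s\}$, and put $t=\lceil\tau\rceil$ and $d=t-\ell(\tau)$. Then $\ell'(\tau)\le\ell(\tau)$, and $d\ge5t/6$ by (17). Therefore,

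$$\rho'_{t-\ell'(\tau)}\,q'(t)\le e^{-hd+1.51\omega t}\rho_d\,q(t)\le e^{-0.75sh}\rho_d\,q(t).$$

On any remaining range $k_s<\tau\le k'_s$, we use $\rho'\le1/49$. Substituting these bounds in (16) and applying (21), we obtain

$$G'(k'_s)\le e^{-0.3sh}G'(k_s)+\tfrac1{49}\big(G'(k_s)-G'(k'_s)\big)_+.$$

If $k'_s\le k_s$, the last term vanishes, and the inequality contradicts the monotonicity of $G'$. Thus $k'_s>k_s$, and rearranging gives (19). For large $s$, the factor in (19) is below $0.49$, so (13) gives $k'_s>k_s+1$. ∎

#### 2) Proof of Lemma 5 (Step 2)

Let $\mathcal K_a$ be the set of patterns with $K_s\ge1.35as$ for all $s$. For $K\in\mathcal K_a$ and $\lambda\ge a$, we have $\lambda(K_s-s)\ge1.13a^2s$. By (2), $\Delta_{K_s-s}\le1.7e^{-a^2s}$. Hence, if $K,K'\in\mathcal K_a$ share their first $n$ entries, (10) gives

$$\|y^K-y^{K'}\|\le2e^{-a^2(n+1)}.\tag{22}$$

Since $r_je^{a^22^j}\ge e^{a^2/3}>67(a+1)$, Lemma 4 yields

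$$k_s(K,\lambda)<k_s(K',\lambda'),\qquad s\ge1,\tag{23}$$

whenever $K,K'\in\mathcal K_a$ share their first $n_j$ entries, $\lambda,\lambda'\in I$, and $\lambda'\ge\lambda+r_j$. Lemma 4 also shows that $k_s(K,\cdot)$ is strictly increasing for each fixed $K$.

We construct *cells* in stages. A stage-$j$ cell is an interval $J\subset I$ with a representative $K^\circ\in\mathcal K_a$ such that

$$K_s-1<k_s(K,\lambda)<K_s,\qquad1\le s\le n_j,\tag{24}$$

for every $\lambda\in J$ and every $K\in\mathcal K_a$ that shares its first $n_j$ entries with $K^\circ$. At stage $0$, the only cell is $I$, with any representative.

The *cuts* of a stage-$j$ cell are the endpoints of $I$ and the points $\lambda\in I$ at which $k_s(K^\circ,\lambda)$ is an integer for some $n_j<s\le n_{j+1}$. By strict monotonicity and (17), their number is at most

$$1.1(a+1)4^{j+1}+2\le8a4^j-1.$$

Remove from $J$ all points within distance $r_j$ of a cut, and let $J'$ be one of the remaining intervals. For $n_j<s\le n_{j+1}$, the values $k_s(K^\circ,\lambda\pm r_j)$, $\lambda\in J'$, lie strictly between two fixed consecutive integers. By (23), so does $k_s(K,\lambda)$, for every $K$ allowed in (24). Thus $J'$ is a stage-$(j+1)$ cell, with representative $(\lceil k_s(K^\circ,\lambda)\rceil)_{s\ge1}$ for any one $\lambda\in J'$. This representative belongs to $\mathcal K_a$ by (17), and it retains the first $n_j$ entries of $K^\circ$ by (24).

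Let $\mathcal G_a$ consist of the points of $I$ whose distance from every stage-$j$ cut exceeds $2r_j$, for every $j$. Stage $j$ has at most $\prod_{i\le j}8a4^i=(8a2^j)^{j+1}$ cuts in total. Hence

$$|I\setminus\mathcal G_a|\le\sum_{j\ge0}4r_j(8a2^j)^{j+1}\le38a\,r_0,$$

because the ratio of consecutive terms is $32a4^j\exp(-\tfrac13a^2(3/2)^j)<1/7$.

For $\lambda^*\in\mathcal G_a$, induction shows that $[\lambda^*-r_j,\lambda^*+r_j]$ lies in one stage-$(j+1)$ cell. These cells are nested, so their representatives converge entrywise to some $K\in\mathcal K_a$. Then (24) gives (20). ∎

#### 3) Proof of Lemma 6 (Step 3)

Let $|\lambda-\lambda^*|\le r_j$. Under $p_{K,\lambda}$, the event $L<n_{j+1}$ implies $(L,T)\in\Gamma_K$, by (20). Therefore,

$$0\le C_K-C\le C_K-R(p_{K,\lambda})\overset{(a)}\le P(L\ge n_{j+1})\overset{(b)}\le e^{-an_{j+1}}.$$

Step (a) uses (11), with $p_T=q$ and $w\le1$. Step (b) uses Lemma 1. Letting $j\to\infty$ gives equality at $\lambda^*$.

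For each $m$, we have $e^{-an_{j+1}}\le r_{j+1}^m$ for all large $j$, since $2>3/2$. Applying this on $r_{j+1}<|\lambda-\lambda^*|\le r_j$ proves the first claim.

Now suppose that $C(\lambda)=C_K(\lambda)$ for some $\lambda\ge4.6$, and choose balanced laws whose rates tend to $C_K(\lambda)$. Their means $\mathbb ET$ are bounded, because $R\le(1+\ln\mathbb ET)/\mathbb ET$. Thus both terms in the numerator of (11) tend to zero.

The $T$-marginals therefore converge to $q$. Since $0\le L<T$, a subsequence of the laws converges in total variation to a law $p$. This law has $T$-marginal $q$, satisfies (4), and is supported on $\Gamma_K$.

On $\Gamma_K$, $L\ge s$ implies $T\ge K_s$, and $L<s$ implies $T\le K_s$. Hence the number $\tilde k_s$ defined by $G(\tilde k_s)=P(L\ge s)$ lies in $[K_s-1,K_s]$. Moreover, $p$ is the law generated by the thresholds $\tilde k_s$. Since $p$ is balanced, these thresholds solve (16), and so $\tilde k_s=k_s(K,\lambda)$ by Lemma 3.

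Together with (20), this gives $|k_s(K,\lambda)-k_s(K,\lambda^*)|<1$ for all $s$. By Lemma 4, we must have $\lambda=\lambda^*$. ∎

**Remark 1.** Combining (15), (18) and (22) with $a=4.6$ and $n=0$ shows that each $\varphi$ in Theorem 1 is within $10^{-9}$ of $C$ throughout $[0.99,1)$. The singularities are thus invisible at the precision $10^{-6}$ used in [5].

### B. Proof of Theorem 2 – Non-Smoothness

Fix $\lambda^*$ and $K$ satisfying (20). Let $\kappa=\lambda^*/C_K(\lambda^*)$, so that $\kappa>6.63$ by (12). Suppose that $C$ is four times continuously differentiable near $\lambda^*$. We find a threshold crossing at which the curvature of $C$ is too large.

*Choice of the crossing.* Let $\lambda_s>\lambda^*$ be the solution of $k_s(K,\lambda)=K_s$, and put $m_s=\min_{u\le s}\lambda_u-\lambda^*$. Lemma 4 gives $m_s\to0$, while (20) gives $m_s\ge e^{-o(s)}$.

It follows that $m_{s-1}-m_s\ge e^{-s}$ for infinitely many $s$, since otherwise $m_s=O(e^{-s})$. Take such an $s$, sufficiently large, and let $V=[\lambda_s-e^{-s},\lambda_s+e^{-s}]$. Then $V$ lies to the right of $\lambda^*$. For $\lambda\in V$, the pattern $K^\lambda$ agrees with $K$ in its first $s-1$ entries and is entrywise at least $K$.

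*Two estimates.* Put $M=\lambda^*K_s$. By (17), $K_u-u\ge(1-1/\kappa)K_u-1$, where $1-1/\kappa>0.849$. Each integer $k$ occurs at most $k$ times in $K$. Hence (2) and (10) show that, for large $s$,

$$\|y^{K_{(1)}}-y^{K_{(2)}}\|\le e^{-0.84M}\tag{25}$$

on $V$, for any two patterns $K_{(1)},K_{(2)}$ among $K$ and the $K^\lambda$, $\lambda\in V$.

Also, (17) gives $K_s\le(\kappa+1)s+3$. By (2) and (13), uniformly on $V$,

$$G(K_s)\,\Delta_{K_s-s}\ge\exp\Big(-M\Big(1+\frac1\kappa-\frac1{\kappa+1}+o(1)\Big)\Big)\ge e^{-1.03M}.\tag{26}$$

*The contradiction.* Let $K'=K^{\lambda_s}$, so that $K'_s=K_s$, and define $\Psi=C_{K'}-C\ge0$. From (15), (18) and (25),

$$\sup_V\Psi=O(e^{-0.84M}),\qquad\Psi(\lambda_s)=O(e^{-1.68M}).\tag{27}$$

Let $h_1=e^{-0.64M}$, $\lambda=\lambda_s+h_1$ and $p=p_{K,\lambda}$. Applying (19) to the fixed pattern $K$, at the parameters $\lambda_s$ and $\lambda$, gives

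$$P(L<s,\;T>K_s)=G(K_s)-G(k_s(K,\lambda))\ge0.1\,h_1G(K_s).$$

Consequently,

$$\Psi(\lambda_s+h_1)\overset{(a)}\ge C_{K'}-R(p)-O(e^{-1.68M})\overset{(b)}\ge0.03\,e^{-1.67M}-O(e^{-1.68M}).$$

Step (a) uses (18) and (25). Step (b) uses (11) and Lemma 2(ii) for $K'$, together with (14) and (26).

Since $\Psi(\lambda_s-h_1)\ge0$, the second difference of $\Psi$ at $\lambda_s$ with step $h_1$ is at least $0.02e^{-1.67M}$. Thus

$$\Psi''(x)\ge0.02\,e^{-0.39M}\quad\text{for some }|x-\lambda_s|\le h_1.\tag{28}$$

On the other hand, the fourth derivative of $\Psi$ is bounded near $\lambda^*$, uniformly in $s$, by our assumption and Lemma 2(iv). Let $h_2=e^{-0.21M}$. Since $M>27s$, the interval $[x-h_2,x+h_2]$ lies in $V$. Taylor's formula and (27) now give

$$|\Psi''(x)|\le4h_2^{-2}\sup_V\Psi+O(h_2^2)=O(e^{-0.42M}).$$

This contradicts (28) for large $s$. ∎

### C. Proof of Corollary 1

Let $\psi$ be analytic near $\eta^*\in\mathcal G$. Suppose that $\psi=C$ at points $\eta_n\in\mathcal G\setminus\{\eta^*\}$ that converge to $\eta^*$. By Property 1, $\varphi(\eta_n)-\psi(\eta_n)=O(|\eta_n-\eta^*|^m)$ for every $m$. Both functions are analytic, so they coincide near $\eta^*$. Then $C(\eta_n)=\varphi(\eta_n)$ for large $n$, contradicting Property 2.

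Thus, on an interval where a formula is analytic, the points of $\mathcal G$ at which it equals $C$ are isolated from one another, and hence countable. By Section II-C, only finitely many points of its domain lie outside such intervals. Finally, there are only countably many formulas with rational constants. ∎

## VI. Conclusion

The capacity of the noiseless unit-battery BEHC is computable, yet it is non-analytic on nearly all of $[0.99,1)$. At each point of the set we construct, it is determined by an infinite sequence of integers that is specific to that point. Apart from countably many of these points, no finite $Q$-graph lower bound attains it, so the unbounded graph size in [5] cannot be avoided there.

It remains open whether the capacity is *nowhere* analytic near $\eta=1$. Our argument omits the narrow intervals around the cuts, where Lemma 4 does not control the thresholds. It is also open how far below $\eta=0.99$ the singular set extends.

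## Appendix A: Proof of Lemma 1

*Reduction to attempt sets.* Given $(U,T)$ as in (3), define

$$\alpha_t(U)=\frac{P(T=t\mid U)}{P(Z\le t\le T\mid U)},$$

with $\alpha_t=1$ if the denominator is zero. Given $U$, form a random set $A$, independent of $Z$, by including each $t\ge1$ independently with probability $\alpha_t(U)$. Let $\tilde T=\min\{t\in A:t\ge Z\}$.

Both $T$ and $\tilde T$ satisfy the recursion

$$P(T=t\mid U)=\alpha_t(U)\big(P(Z\le t)-P(T<t\mid U)\big).$$

Hence $(U,\tilde T)$ and $(U,T)$ have the same law, and data processing gives $I(U;T)\le I(A;\tilde T)$. We may therefore take $U=A$ in (3), with $A$ an infinite random set and $T=\min\{t\in A:t\ge Z\}$.

*The rate of an attempt set.* Let $L$ be the predecessor of $T$ in $A\cup\{0\}$. Since $L<Z$, we have $P(L\ge s)\le\varepsilon^s$.

Condition on $A$, and let $\sigma<t$ be the consecutive elements of $A\cup\{0\}$ with $\sigma<s\le t$. The event $\{L\ge s\}=\{Z>t\}$ has probability $\varepsilon^t$. The event $\{L<s\le T\}=\{\sigma<Z\le t\}$ has probability $\varepsilon^\sigma-\varepsilon^t$, and on it $\rho_{T-L}=\varepsilon^t/(\varepsilon^\sigma-\varepsilon^t)$. This proves (4).

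Summing (4) over $s$ gives $\mathbb EL=\mathbb E[(T-L)\rho_{T-L}]$. Therefore,

$$H(T|A)=-\mathbb E\ln(\varepsilon^L-\varepsilon^T)=\lambda\mathbb EL+\mathbb E\ln(1+\rho_{T-L})=\mathbb E\Delta_{T-L},$$

and $I(A;T)/\mathbb ET$ equals (5).

*Every balanced law arises in this way.* Given a balanced $p$, let $f(\sigma,t)=p(\sigma,t)/(\varepsilon^\sigma-\varepsilon^t)$. Eq. (4) at $s=1$ gives $\sum_tf(0,t)=1$. Subtracting (4) at $s+1$ from (4) at $s$ gives

$$\mathbb E[1+\rho_{T-L};L=s]=\mathbb E[\rho_{T-L};T=s],$$

that is, $\sum_tf(s,t)=\sum_\sigma f(\sigma,s)$.

Consider the increasing Markov chain that starts at $0$ and has transition probabilities proportional to $f(\sigma,\cdot)$. By induction on $\sigma$, it makes the step $\sigma\to t$ with probability $f(\sigma,t)$. The set $A$ of its positive states therefore induces the law $p$. ∎

## Appendix B: Proof of Lemma 2

*(i)* By (2), $0.97\Delta_d\le b_d\le\Delta_d$. The linear part of (8) has nonnegative coefficients, and its $\ell^1$ operator norm is at most $\sum_s\rho_{5s}<10^{-9}$. Its Neumann series gives a unique solution, which is nonnegative and satisfies $\|y\|<10^{-8}$ and $y_s\le1.01\Delta_{K_s-s}$.

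To compare two patterns, subtract their equations for $s\le n$, and use the last bound for $s>n$. This gives

$$\|y^K-y^{K'}\|\le10^{-9}\|y^K-y^{K'}\|+1.01\sum_{s>n}\Delta_{\min\{K_s,K'_s\}-s},$$

which implies (10).

*(ii)* Let $d=t-s\ge1$. Since $(1-\varepsilon^{d+1})(\rho_d-\rho_{d+1})=(1-\varepsilon)\rho_d$, Eqs. (6)–(8) give

$$c(s-1,t)-c(s,t)=(1+\rho_{d+1})\big(\theta(s,K_s)-\theta(s,t)\big).\tag{29}$$

Moreover, $\theta(s,t)\ge0.97\Delta_d$ and $\theta(s,t+1)\le1.01\Delta_{d+1}\le0.03\Delta_d$. Thus

$$\theta(s,t)-\theta(s,t+1)\ge0.9\Delta_{t-s},$$

and (29) has the sign of $t-K_s$. Because $K$ is nondecreasing, the minimizers of $c(\cdot,t)$ are exactly the $\sigma$ with $K_\sigma\le t\le K_{\sigma+1}$.

If $\sigma<s$ and $t>K_s$, the same signs give $w(\sigma,t)\ge c(s-1,t)-c(s,t)\ge0.9\Delta_{K_s-s}$. Also, $w\le\Delta_1+2\|y\|<1$.

*(iii)* Multiplying (4) by $y_s$ and summing gives $\mathbb E_p\,c(L,T)=\mathbb E_p\Delta_{T-L}$. By (9),

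$$H(T)=C_K\mathbb E_pT+\mathbb E_p\pi_T-D(p_T\|q).$$

Subtracting these identities proves (11), and Lemma 1 then gives $C\le C_K$.

*(iv)* On the complex disc of radius $1/2$ about any real $\lambda_0\ge4.6$, the Neumann series for (8) converges uniformly. By (ii), $\pi_t=c(\sigma,t)$ for an index $\sigma$ that does not depend on $\lambda$. Hence $\pi_t$ extends holomorphically to this disc, with a bound independent of $t$ and $K$.

The function $\sum_te^{-\gamma t-\pi_t}$ is therefore holomorphic and uniformly bounded for $\lambda$ in the disc and $\operatorname{Re}\gamma>1/2$. At the real root, its $\gamma$-derivative is $-\mathbb ET\le-1$. The implicit function theorem extends $C_K$ to a disc about $\lambda_0$, with a radius and a bound independent of $K$. Cauchy's estimates then bound its derivatives.

Finally, differentiate (8) at real $\lambda$. In coordinate $s$, the terms that do not involve $\partial_\lambda y$ are at most $2\lambda d^2\varepsilon^d$ in absolute value, where $d=K_s-s\ge5s$. Thus $\|\partial_\lambda y\|\le52\lambda\varepsilon^5<10^{-6}/\lambda$. Also,

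$$|\partial_\lambda\rho_d|\le|\partial_\lambda\Delta_d|\le\frac{\lambda\varepsilon}{(1-\varepsilon)^2}<\frac{0.218}{\lambda}.$$

Substitution in (6) gives $|\partial_\lambda c|\le0.22/\lambda$. ∎

## References

[1] O. Ozel and S. Ulukus, "Achieving AWGN capacity under stochastic energy harvesting," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[2] W. Mao and B. Hassibi, "Capacity analysis of discrete energy harvesting channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[3] D. Shaviv, P.-M. Nguyen, and A. Özgür, "Capacity of the energy-harvesting channel with a finite battery," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] K. Tutuncuoglu, O. Ozel, A. Yener, and S. Ulukus, "The binary energy harvesting channel with a unit-sized battery," *IEEE Trans. Inf. Theory*, vol. 63, 2017. Theorem numbers refer to arXiv:1408.6504.

[5] E. Shemuel, O. Sabag, and H. Permuter, "Capacity of the binary energy harvesting channel," arXiv:2502.07566, 2025.

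[6] O. Sabag, H. H. Permuter, and H. D. Pfister, "A single-letter upper bound on the feedback capacity of unifilar finite-state channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[7] E. Shemuel, O. Sabag, and H. H. Permuter, "Finite-state channels with feedback and state known at the encoder," *IEEE Trans. Inf. Theory*, vol. 70, 2024; arXiv:2212.12886.

[8] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[9] M. Agarwal, "Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels," arXiv:1804.05977, 2018.

[10] H. Boche, R. F. Schaefer, and H. V. Poor, "Shannon meets Turing: Non-computability and non-approximability of the finite state channel capacity," arXiv:2008.13270, 2020.

[11] "The capacity of a one-bit MIMO channel almost never has an exact expression: Non-analyticity in the power," arXiv:2612.27133, 2026.

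[12] "Capacity, optimal inputs, and support transitions for the peak-constrained discrete-time Poisson channel," arXiv:2612.15358, 2026.

[13] F. Topsøe, "An information theoretical identity and a problem involving capacity," *Studia Sci. Math. Hungar.*, vol. 2, 1967.

[14] J. Pöschel, "Integrability of Hamiltonian systems on Cantor sets," *Comm. Pure Appl. Math.*, vol. 35, 1982.

[15] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[16] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, 1994.
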